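# Iterated Integral Means of Nonexpansive Semigroups: The Optimal Rate under Uniform Normal Structure and a Counterexample in $c_0$

Claude

*Autonomous unpublished manuscript*

Let $\mathcal S=\{T(s):s\ge0\}$ be a nonexpansive semigroup on a bounded closed convex subset $C$ of a real Banach space $E$, and let $\sigma_tx=\frac1t\int_0^tT(s)x\,ds$. We prove that, if $E$ has uniform normal structure, then $\|\sigma_t^{n+1}x-\sigma_t^nx\|\le K\operatorname{diam}C/\sqrt n$, where $K$ depends only on the normal structure constant. The order $n^{-1/2}$ is optimal. In contrast with Ishikawa's theorem for averaged mappings, some geometric hypothesis is needed: in $c_0$, a bounded orbit of $\sigma_1$ need not be asymptotically regular. Uniform asymptotic regularity can also fail in a reflexive, strictly convex space with a weakly sequentially continuous duality mapping. As an application, the general iterative method converges strongly in uniformly smooth spaces with one fixed averaging interval.

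## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(s):s\ge0\}$ of self-mappings of $C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) $\|T(s)x-T(s)y\|\le\|x-y\|$;

(iii) every orbit $s\mapsto T(s)x$ is continuous.

Its set of common fixed points is $\operatorname{Fix}(\mathcal S)$. Its *integral means* are the nonexpansive self-mappings of $C$ given by

$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0.\tag{1.1}$$

Shimizu and Takahashi [1] used these means, with $t\to\infty$, to approximate common fixed points in Hilbert spaces. Such methods rest on the estimate

$$\lim_{t\to\infty}\sup_{x\in D}\|T(h)\sigma_tx-\sigma_tx\|=0,\tag{1.2}$$

which holds for bounded $D\subset C$ when $E$ is uniformly convex and $\operatorname{Fix}(\mathcal S)\ne\emptyset$; see Chen and Song [2, Lemma 2.7]. Wangkeeree [3] studied the general iterative method

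$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n\tag{1.3}$$

for uniformly asymptotically regular (u.a.r.) semigroups in reflexive spaces with a weakly sequentially continuous duality mapping. His principal example of such a semigroup [3, Example 2.2] is the family $\{\sigma_t\}$.

The estimate (1.2) behind that example is correct, but the means do not in general form a semigroup. For $T(s)x=e^{-s}x$ on $\mathbb R$, one already has $\sigma_1\sigma_1\ne\sigma_2$. Each mean does generate a discrete semigroup $\{\sigma_t^n\}$, and this suggests the following question.

*Is the semigroup generated by an integral mean u.a.r., and does the answer depend on uniform convexity?*

There are two reasons to expect a positive answer in every Banach space. For linear semigroups it follows by comparing successive convolution powers of the uniform distribution. For the discrete means $(I+T+\dots+T^{m-1})/m$ of a nonlinear mapping, it follows from the theory of averaged mappings $(1-\lambda)I+\lambda V$. Ishikawa [4] proved that these are asymptotically regular on bounded convex sets, and Edelstein and O'Brien [5] proved uniformity. Baillon and Bruck [6] obtained the rate $O(n^{-1/2})$, which Cominetti, Soto, and Vaisman [7] extended to variable coefficients.

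These nonlinear theorems require a positive weight on the identity, and (1.1) has none. The closest results on integral means supply such a weight or use an anchor. Suzuki and Takahashi [8] treated Mann's iteration with $t_n\to\infty$ on compact sets. Suzuki [9] studied means over a fixed interval in strictly convex spaces. He also constructed a semigroup and a nonfixed point $x$ with $\sigma_tx\to x$ as $t\to\infty$ [10].

In this paper we show that the answer depends on the geometry of $E$. If $E$ has uniform normal structure and $C$ is bounded, then

$$\|\sigma_t^{n+1}x-\sigma_t^nx\|\le\sup_{0\le h\le t}\|T(h)\sigma_t^nx-\sigma_t^nx\|\le\frac{K\operatorname{diam}C}{\sqrt n}\tag{1.4}$$

(Theorem 3.2). This covers all uniformly convex, all uniformly smooth, and all finite-dimensional spaces, with the same optimal exponent. On the other hand, the analogue of Ishikawa's theorem is false in $c_0$ (Theorem 3.5). Uniformity fails even in a space satisfying the hypotheses of [3, Theorem 3.1] (Theorem 3.6).

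Our comparison of two random walks adapts an idea of [7]. There the gain comes from the walks meeting. Here they almost surely never meet after the start, and the gain comes from a strict form of Jensen's inequality. The example in $c_0$ borrows from [10] the device of a moving profile whose supremum feeds back into the dynamics.

## 2. Preliminaries

We say that $E$ has *uniform normal structure with constant* $\kappa<1$ if every nonempty bounded closed convex set $D\subset E$ contains a point $z$ with

$$\sup_{x\in D}\|x-z\|\le\kappa\operatorname{diam}D.\tag{2.1}$$

Uniformly convex, uniformly smooth, and finite-dimensional spaces have this property, and it implies reflexivity [11, 12].

In a smooth space, $j$ denotes the normalized duality mapping. If $j$ is weakly sequentially continuous, then $E$ satisfies Opial's condition [13]. In that case, whenever $V$ is nonexpansive and $x_n-Vx_n\to0$, all weak cluster points of $\{x_n\}$ are fixed by $V$.

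The powers of a mapping $V$ are *u.a.r.* if $\|V^{n+1}x-V^nx\|\to0$ uniformly on bounded sets. The next two known results are used only in Corollary 3.4.

**Lemma 2.1** (see [14, 15]). *Let $E$ be uniformly smooth, or reflexive with a weakly sequentially continuous duality mapping. Let $V:E\to E$ be nonexpansive with a fixed point. For $u\in E$, the solution of $z_s=su+(1-s)Vz_s$ converges strongly, as $s\downarrow0$, to a point $Qu\in\operatorname{Fix}(V)$. The mapping $Q$ is nonexpansive, and $\langle u-Qu,j(x-Qu)\rangle\le0$ for all $x\in\operatorname{Fix}(V)$.*

**Lemma 2.2** (see [16]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-b_n)a_n+b_nc_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$, and $\limsup c_n\le0$. Then $a_n\to0$.*

For a nonexpansive semigroup on $C$, put

$$\omega_t(y)=\max_{0\le h\le t}\|T(h)y-y\|.$$

Then

$$\|\sigma_ty-y\|\le\omega_t(y),\qquad|\omega_t(y)-\omega_t(z)|\le2\|y-z\|.\tag{2.2}$$

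We write $|A|$ for Lebesgue measure.

**Lemma 2.3.** *Let $y\in C$ and $z=\sigma_ty$. The set $A=\{b\in[0,1]:\|T(tb)y-z\|\ge\omega_t(z)/4\}$ satisfies $|A|\ge1/4$.*

*Proof.* Suppose that $|A|<1/4$. For each $h\in[0,1/2]$ there is $b\in[0,1/2]$ with $b\notin A$ and $b+h\notin A$. Hence

$$\|T(th)z-z\|\le\|z-T(tb)y\|+\|T(tb+th)y-z\|<\omega_t(z)/2.$$

It follows that $\|T(s)z-z\|\le2\|T(s/2)z-z\|<\omega_t(z)$ for every $s\in[0,t]$. This contradicts the definition of $\omega_t(z)$ as a maximum. □

For $c>0$, define

$$\Phi_c(r)=r-c\log(1+r/c),\qquad r\ge0.$$

This function is convex and increasing, and $0\le\Phi_c(r)\le r$. With $\psi(\rho)=\rho-1-\log\rho\ge0$, a direct calculation gives

$$\Phi_c(s)-\Phi_c(r)=\frac r{c+r}(s-r)+c\,\psi\!\left(\frac{c+s}{c+r}\right).\tag{2.3}$$

The last term detects a relative change of distance at every scale above $c$. This is the basis of the following lemma.

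**Lemma 2.4.** *Let $E$ have uniform normal structure with constant $\kappa$. Fix an integer $k>6/(1-\kappa)$ and put $\theta=1/(7000k^4)$. Let $X:[0,1]\to E$ be continuous, $m=\int_0^1X(u)\,du$, and $r(b)=\|X(b)-m\|$. Suppose that $c>0$ and $|\{b:r(b)\ge c\}|\ge1/4$. Then the function*

$$g(b)=\int_0^1\Phi_c(\|X(b)-X(u)\|)\,du-\Phi_c(r(b))\tag{2.4}$$

*is nonnegative, and*

$$\int_0^1(1-b)g(b)\,db\ge\theta c.\tag{2.5}$$

*Proof.* Put $D(b,u)=\|X(b)-X(u)\|$. Since $\int_0^1D(b,u)\,du\ge r(b)$, Jensen's inequality gives $g\ge0$.

Suppose that (2.5) fails, and let $B=\{b\in[0,7/8]:r(b)\ge c\}$. Then $|B|\ge1/8$ and $\int_Bg<8\theta c$.

The closed span of the range of $X$ is separable, so it has a countable norming set in the unit ball of $E^*$. Let $\xi_b$ be the first member of this set with $\langle X(b)-m,\xi_b\rangle\ge r(b)-\theta c$. The function

$$e(b,u)=D(b,u)-\langle X(b)-X(u),\xi_b\rangle$$

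is measurable and nonnegative, and

$$\int_0^1e(b,u)\,du\le\int_0^1D(b,u)\,du-r(b)+\theta c.$$

For $b\in B$ we have $r(b)/(c+r(b))\ge1/2$. Thus (2.3) yields

$$\int_B\int_0^1\left[\frac{e(b,u)}2+c\,\psi\!\left(\frac{c+D(b,u)}{c+r(b)}\right)\right]du\,db\le\int_B(g(b)+\theta c)\,db<9\theta c.\tag{2.6}$$

Put $\varepsilon=1/k$. Call $(b,u)\in B\times B$ *good* if

$$|D(b,u)-r(b)|\le\varepsilon r(b)\quad\text{and}\quad e(b,u)\le\varepsilon r(b).\tag{2.7}$$

If the first condition fails, the argument of $\psi$ in (2.6) differs from $1$ by more than $\varepsilon/2$, so the value of $\psi$ is at least $\varepsilon^2/12$. If the second fails, then $e(b,u)/2>\varepsilon c/2$. In both cases the integrand is at least $c\varepsilon^2/12$. The pairs which are not good therefore have measure at most $108\theta k^2$.

Choose $b_1,\dots,b_k$ independently and uniformly in $B$. The probability that some ordered pair $(b_i,b_l)$ with $i\ne l$ is not good is at most

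$$k^2\cdot64\cdot108\,\theta k^2<1.$$

So we can fix a choice for which all these pairs are good. Write $x_i=X(b_i)$, $r_i=r(b_i)$, and $\Delta=\operatorname{diam}\{x_1,\dots,x_k\}$. For $l\ne i$, (2.7) gives

$$(1-\varepsilon)r_l\le\|x_i-x_l\|\le(1+\varepsilon)r_i,\qquad\langle x_i-x_l,\xi_{b_i}\rangle\ge(1-2\varepsilon)r_i.$$

In particular, $0<\Delta\le(1+\varepsilon)^2(1-\varepsilon)^{-1}r_i$ for every $i$.

Let $z=\sum_l\lambda_lx_l$ be any convex combination, and choose $i$ with $\lambda_i\le1/k$. Then

$$\|x_i-z\|\ge\sum_{l\ne i}\lambda_l\langle x_i-x_l,\xi_{b_i}\rangle\ge(1-\varepsilon)(1-2\varepsilon)r_i\ge(1-6\varepsilon)\Delta>\kappa\Delta.$$

This contradicts (2.1) for the convex hull of $x_1,\dots,x_k$. □

## 3. Main Results

We begin with an estimate for the best iterate in a product of means of arbitrary lengths.

**Theorem 3.1.** *Let $E$ have uniform normal structure with constant $\kappa$, and let $\mathcal S$ be a nonexpansive semigroup on a closed convex set $C\subset E$. Let $t_1,\dots,t_N>0$, $y_0\in C$, and $y_i=\sigma_{t_i}y_{i-1}$. Put*

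$$v_i=(t_i^2+\dots+t_N^2)^{1/2},\qquad d=\max\left\{\|T(h)y_i-y_l\|:0\le i,l\le N,\ 0\le h\le\max_mt_m\right\}.$$

*Then, with $K_0=12/\theta$ and $\theta$ as in Lemma 2.4,*

$$\Big(\min_{1\le i\le N}\omega_{t_i}(y_i)\Big)\sum_{i=1}^N\frac{t_i}{v_i}\le K_0d.\tag{3.1}$$

*Proof.* Let $c=\frac14\min_i\omega_{t_i}(y_i)$. We may assume that $c>0$, and we write $\Phi=\Phi_c$. Let $g_i$ be the function (2.4) for the curve $X(b)=T(t_ib)y_{i-1}$, whose mean is $y_i$. By Lemmas 2.3 and 2.4,

$$\int_0^1(1-b)g_i(b)\,db\ge\theta c,\qquad1\le i\le N.\tag{3.2}$$

Let $U_1,\dots,U_N,U'_1,\dots,U'_N$ be independent and uniform on $[0,1]$. For $0\le i,l\le N$, put

$$S_i=\sum_{m>i}t_mU_m,\qquad S'_l=\sum_{m>l}t_mU'_m,$$

$$Z_{i,l}=\big\|T\big((S_i-S'_l)^+\big)y_i-T\big((S'_l-S_i)^+\big)y_l\big\|.$$

Define a random lattice path starting at $(N,N)$. At $(i,l)$, lower $i$ by one if $S_i<S'_l$, and otherwise lower $l$ by one. Stop when the index to be lowered is already zero.

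Each step advances a walk which is not ahead of the other. Hence $|S_i-S'_l|\le\max_mt_m$ along the path, and the terminal value $Z_*$ is at most $d$. Also $Z_{N,N}=0$.

We first show that each step increases $\Phi(Z)$ on average. The event that the path steps from $(i,l)$ to $(i-1,l)$ is determined by the $U_m$ with $m>i$ and the $U'_m$ with $m>l$. On this event, put $a=S'_l-S_i>0$. Then $Z_{i,l}=\|y_i-T(a)y_l\|$. Since $T(\min\{a,t_iU_i\})$ is nonexpansive,

$$Z_{i-1,l}\ge\|T(t_iU_i)y_{i-1}-T(a)y_l\|.$$

Integrate in $U_i$, keeping all other variables fixed. The conditional expectation of $\Phi(Z_{i-1,l})-\Phi(Z_{i,l})$ is at least

$$\int_0^1\Phi\big(\|T(t_iu)y_{i-1}-T(a)y_l\|\big)\,du-\Phi\big(\|y_i-T(a)y_l\|\big).\tag{3.3}$$

This is nonnegative by Jensen's inequality. The same argument applies to steps which lower $l$. Moreover, if $l=i-1$ and $a=t_ib$ with $b\in[0,1]$, then (3.3) equals $g_i(b)$.

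Next, for $1\le i\le N$, consider the event

$$A_i=\{S'_i\le S_i<S'_{i-1}\}.$$

We claim that on $A_i$ the path visits $(i,i-1)$. At a state $(i,l)$ with $l\ge i$, we have $S'_l\le S'_i\le S_i$, so the second index is lowered. At a state $(m,i-1)$ with $m>i$, we have $S_m\le S_i<S'_{i-1}$, so the first index is lowered. The path therefore cannot stop in, or leave, the quadrant $\{m\ge i,\ l\ge i-1\}$ before reaching its corner. This proves the claim.

From the corner the path lowers the first index, with $a=t_iU'_i-W_i$, where $W_i=S_i-S'_i$. The event $A_i$ does not depend on $U_i$, and $W_i$ is independent of $U'_i$. Summing the expected increments over all steps, we obtain

$$\begin{aligned}d\ge\mathbb E\,\Phi(Z_*)&\ge\sum_{i=1}^N\mathbb E\big[\mathbf 1_{A_i}\,g_i(U'_i-W_i/t_i)\big]\\&=\sum_{i=1}^N\int_0^1g_i(b)\,\mathbb P\big(0\le W_i\le t_i(1-b)\big)\,db.\end{aligned}\tag{3.4}$$

It remains to estimate these probabilities. For $i<N$, the variable $W_i$ is a sum of independent symmetric triangular variables. Its density is even and nonincreasing on $[0,\infty)$, since convolution preserves this property. Thus $r\mapsto\mathbb P(0\le W_i\le r)$ is concave. The variance of $W_i$ is at most $v_i^2/6$, so Chebyshev's inequality gives $\mathbb P(0\le W_i\le v_i)\ge5/12>1/3$. By concavity,

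$$\mathbb P\big(0\le W_i\le t_i(1-b)\big)\ge\frac{t_i(1-b)}{3v_i}.\tag{3.5}$$

This also holds for $i=N$, because $W_N=0$. Combining (3.2), (3.4), and (3.5), we get $d\ge\frac{\theta c}3\sum_it_i/v_i$, which is (3.1). □

For a fixed length we obtain a bound at every iterate.

**Theorem 3.2.** *Let $E$ have uniform normal structure with constant $\kappa$. There is a constant $K$, depending only on $\kappa$, such that the following statements hold for every nonexpansive semigroup $\mathcal S$ on a closed convex set $C\subset E$, every $t>0$, $x\in C$, and $n\ge1$.*

(i) *If $C$ is bounded, then*

$$\|\sigma_t^{n+1}x-\sigma_t^nx\|\le\omega_t(\sigma_t^nx)\le\frac{K\operatorname{diam}C}{\sqrt n}.\tag{3.6}$$

(ii) *If $p\in\operatorname{Fix}(\mathcal S)$, then (3.6) holds with $2\|x-p\|$ in place of $\operatorname{diam}C$, whether or not $C$ is bounded.*

*In both cases the powers of $\sigma_t$ are u.a.r., and $\operatorname{Fix}(\sigma_t)=\operatorname{Fix}(\mathcal S)$.*

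*Proof.* Suppose that $C$ is bounded. Put $y_n=\sigma_t^nx$ and $\nu_n=\|y_{n+1}-y_n\|$. The sequence $\{\nu_n\}$ is nonincreasing, and $\nu_i\le\omega_t(y_i)$ by (2.2). For equal lengths, the sum in (3.1) is $\sum_{m=1}^Nm^{-1/2}\ge\sqrt N$. Hence

$$\nu_n\le\min_{1\le i\le n}\omega_t(y_i)\le\frac{K_0\operatorname{diam}C}{\sqrt n}.\tag{3.7}$$

Now fix $N=\lceil4K_0^2\rceil$ and apply Theorem 3.1 to $y_n,\dots,y_{n+N}$. These points lie within $N\nu_n$ of $y_n$. The corresponding number $d$ is therefore at most $\omega_t(y_n)+2N\nu_n$. By (2.2) and (3.1),

$$\omega_t(y_n)-2N\nu_n\le\min_{1\le i\le N}\omega_t(y_{n+i})\le\tfrac12\big(\omega_t(y_n)+2N\nu_n\big).$$

Together with (3.7), this proves (i) with $K=6NK_0$.

For (ii), apply (i) to the invariant set $\{z\in C:\|z-p\|\le\|x-p\|\}$. Finally, if $\sigma_tx=x$, then letting $n\to\infty$ gives $\omega_t(x)=0$, so $x\in\operatorname{Fix}(\mathcal S)$. The reverse inclusion is immediate. □

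*Example 3.3.* The order in (3.6) cannot be improved, even for the Euclidean plane. On the unit disc of $\mathbb C$, let $T(s)z=e^{i\vartheta s}z$. Then $\sigma_1$ is multiplication by

$$\mu=e^{i\vartheta/2}\,\frac{\sin(\vartheta/2)}{\vartheta/2}.$$

Taking $\vartheta=n^{-1/2}$, we find that $\sqrt n\,|\mu^{n+1}-\mu^n|\to\frac12e^{-1/24}$.

Theorem 3.2 allows one fixed interval to replace the growing intervals in [3, Corollary 3.4], and uniform convexity is no longer required.

**Corollary 3.4.** *Let $E$ be uniformly smooth, or let $E$ have uniform normal structure and a weakly sequentially continuous duality mapping. Let $\mathcal S$ be a nonexpansive semigroup on $E$ with $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Let $F:E\to E$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. Let $f$ be an $\alpha$-contraction on $E$, and let $0<\gamma<(1-\sqrt{(1-\delta)/\lambda})/\alpha$. If $t>0$, $\alpha_n\in[0,1]$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$, then, for every $x_0\in E$, the sequence*

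$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)\sigma_tx_n\tag{3.8}$$

*converges strongly to the unique $\tilde x\in\operatorname{Fix}(\mathcal S)$ satisfying*

$$\langle(F-\gamma f)\tilde x,j(x-\tilde x)\rangle\ge0,\qquad x\in\operatorname{Fix}(\mathcal S).\tag{3.9}$$

*Proof.* For $G=I-F$, the assumptions on $F$ read

$$\lambda\|Gx-Gy\|^2\le\langle Gx-Gy,j(x-y)\rangle\le(1-\delta)\|x-y\|^2.$$

So $G+\gamma f$ is a contraction with constant $\beta=\sqrt{(1-\delta)/\lambda}+\gamma\alpha<1$.

Let $Q$ be given by Lemma 2.1 for $V=\sigma_t$, and let $\tilde x$ be the fixed point of $Q(G+\gamma f)$. Since $\operatorname{Fix}(\sigma_t)=\operatorname{Fix}(\mathcal S)$, this point solves (3.9). If $\hat x$ is another solution, adding the two inequalities gives $(1-\beta)\|\tilde x-\hat x\|^2\le0$.

Put $u=G\tilde x+\gamma f(\tilde x)$. Then

$$x_{n+1}-\tilde x=w_n+\alpha_n(u-\tilde x),\qquad\|w_n\|\le(1-(1-\beta)\alpha_n)\|x_n-\tilde x\|.\tag{3.10}$$

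Hence $R=\sup_n\|x_n-\tilde x\|$ is finite and $x_{n+1}-\sigma_tx_n\to0$. It follows that $x_{n+m}-\sigma_t^mx_n\to0$ for each $m$. Theorem 3.2 now gives $\limsup_n\|x_n-\sigma_tx_n\|\le2KR/\sqrt m$ for each $m$. Thus $x_n-\sigma_tx_n\to0$.

The usual arguments then yield

$$\limsup_{n\to\infty}\langle u-\tilde x,j(x_n-\tilde x)\rangle\le0.\tag{3.11}$$

Indeed, if $j$ is weakly sequentially continuous, all weak cluster points of $\{x_n\}$ are fixed, and (3.9) applies. If $E$ is uniformly smooth, take $z_s$ from Lemma 2.1. For fixed $s$,

$$\|z_s-x_n\|^2\le\|z_s-x_n\|^2+s\langle u-z_s,j(z_s-x_n)\rangle+o(1),$$

so $\limsup_n\langle u-z_s,j(x_n-z_s)\rangle\le0$. Let $s\downarrow0$ and use the uniform continuity of $j$ on bounded sets.

Finally, (3.10) and the subdifferential inequality give

$$\|x_{n+1}-\tilde x\|^2\le(1-(1-\beta)\alpha_n)\|x_n-\tilde x\|^2+2\alpha_n\langle u-\tilde x,j(x_{n+1}-\tilde x)\rangle.$$

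The conclusion follows from (3.11) and Lemma 2.2. □

We turn to the negative results. In the next construction, a front advances by one position and emits a narrow moving pulse which blocks any further advance. Averaging in time erases the pulse. Each application of $\sigma_1$ therefore moves the front by one more position.

**Theorem 3.5.** *Let $C=\{z\in c_0:0\le z_i\le1\text{ for all }i\}$, so that $\operatorname{diam}C=1$. For every $\varepsilon\in(0,1)$ there are a nonexpansive semigroup $\mathcal S$ on $C$ with $0\in\operatorname{Fix}(\mathcal S)$ and a point $y\in C$ such that*

$$\|\sigma_1^my-\sigma_1^ny\|\ge1-\varepsilon\qquad\text{whenever }m\ne n.\tag{3.12}$$

*Proof.* Choose integers $L_n\ge2$ and $J\ge1$ with

$$\sum_{n\ge1}\frac4{L_n}+\sum_{n\ge J}\exp\left(-\frac n{3\sqrt{n+1}}\right)\le\frac\varepsilon2,\tag{3.13}$$

and put $M_n=L_n^8$.

*Step 1: the semigroup.* Label the coordinates as $a$, followed by the blocks

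$$(e_n,\ p_n,\ q_n,\ f_{n,1},\dots,f_{n,M_n}),\qquad n=1,2,\dots.$$

Use the abbreviations

$$f_{n,0}=\min\{p_n,1-q_n\},\qquad H_n=\max_{1\le k\le M_n}f_{n,k},\qquad p_0=1,\qquad H_0=0.$$

Consider the system consisting of $a'=0$ and

$$\begin{aligned}e_n'&=n^{-1/2}(a-e_n),\\p_n'&=L_n^3\big(\min\{e_n,\ p_{n-1},\ 1-H_{n-1}\}-p_n\big),\\q_n'&=L_n(p_n-q_n),\\f_{n,k}'&=M_n(f_{n,k-1}-f_{n,k}),\qquad1\le k\le M_n.\end{aligned}\tag{3.14}$$

Each equation in (3.14) has the form $z_i'=\lambda_i(R_i(z)-z_i)$. The *target* $R_i$ depends only on earlier coordinates, takes values in $[0,1]$ when they do, and is $1$-Lipschitz for the supremum norm. The equations are solved successively by

$$z_i(s)=e^{-\lambda_is}z_i(0)+\int_0^s\lambda_ie^{-\lambda_i(s-u)}R_i(z(u))\,du.\tag{3.15}$$

By induction on $i$, every initial point in $C$ has a unique solution, all its coordinates stay in $[0,1]$, and any two solutions satisfy $|z_i(s)-\bar z_i(s)|\le\|z(0)-\bar z(0)\|$.

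Let $\beta_n$ be the largest initial coordinate in block $n$. On $[0,s]$ we have $e_n\le\beta_n+s/\sqrt n$. The target of every other coordinate in the block is bounded by an earlier coordinate of the same block. By (3.15), the whole block is bounded by $\beta_n+s/\sqrt n$ on $[0,s]$. Since this bound tends to zero, the solution stays in $c_0$ and is norm continuous. We have thus defined a nonexpansive semigroup on $C$, and it fixes $0$. Write $\sigma=\sigma_1$.

*Step 2: an approximate orbit of $\sigma$.* Put

$$\mu_l=\int_0^1e^{-s/\sqrt l}\,ds\le1-\frac1{3\sqrt l}.$$

For $n\ge0$, define $Y_n\in C$ by $a=1$, $f_{l,k}=0$ for $k\ge1$, and

$$p_l=q_l=\begin{cases}1,&l\le n,\\0,&l>n,\end{cases}\qquad e_l=\begin{cases}1,&l\le J,\\1-\mu_l^n,&l>J.\end{cases}$$

Let $\widehat Y_n$ be obtained from $Y_n$ by setting $e_1=\dots=e_{n+1}=1$, and let $\eta_n=\|\widehat Y_n-Y_n\|$. Then $\eta_n=0$ for $n<J$, and $\eta_n\le\exp(-n/(3\sqrt{n+1}))$ for $n\ge J$. We claim that

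$$\|\sigma Y_n-Y_{n+1}\|\le\eta_n+\frac4{L_{n+1}}.\tag{3.16}$$

The coordinates $a$ and $e_l$ of $\sigma Y_n$ and $Y_{n+1}$ agree exactly. Since $\sigma$ is nonexpansive, it suffices to show that the remaining coordinates of $\sigma\widehat Y_n$ and $Y_{n+1}$ differ by at most $4/L$, where $L=L_{n+1}$.

Consider the solution starting at $\widehat Y_n$. Its first $n$ blocks are stationary. For any coordinate starting at zero, integration of its equation gives

$$\int_0^1R_i(z(s))\,ds-\frac1{\lambda_i}\le\int_0^1z_i(s)\,ds\le\int_0^1R_i(z(s))\,ds.\tag{3.17}$$

In block $n+1$ we have $p_{n+1}(s)=1-e^{-L^3s}$. Repeated use of (3.17) gives

$$\int_0^1p_{n+1}\ge1-\frac1L,\qquad\int_0^1q_{n+1}\ge1-\frac2L,\qquad\int_0^1f_{n+1,k}\le\frac2L.$$

These are the required estimates for this block.

To treat the later blocks, put $\varphi=f_{n+1,0}$ and extend it by zero to negative times. The function $\varphi$ is $L^3$-Lipschitz on $\mathbb R$. At $s_*=L^{-2}$ we have $p_{n+1}(s_*)=1-e^{-L}$ and $q_{n+1}(s_*)\le1/L$. Hence $\varphi(s_*)\ge1-1/L$.

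Put $M=M_{n+1}$. By (3.15),

$$f_{n+1,k}(s)=\mathbb E\,\varphi(s-\Gamma_k),$$

where $\Gamma_k$ is a sum of $k$ independent exponential variables of mean $1/M$. For $s\in(s_*,1]$, choose $k=\lceil M(s-s_*)\rceil\in\{1,\dots,M\}$. Then

$$\mathbb E|s-\Gamma_k-s_*|\le\frac1M+\frac{\sqrt k}M\le\frac2{L^4}.$$

Consequently $H_{n+1}(s)\ge1-3/L$ throughout $(s_*,1]$. The target of $p_{n+2}$ is at most $1-H_{n+1}$, so (3.17) gives

$$\int_0^1p_{n+2}\le s_*+\frac3L\le\frac4L.$$

The targets of $q_l$, $f_{l,1}$, and $p_{l+1}$ are at most $p_l$, and the target of $f_{l,k}$ is $f_{l,k-1}$. By (3.17) and induction, every $p$-, $q$-, and $f$-coordinate in the blocks $l\ge n+2$ has integral at most $4/L$. This proves (3.16).

*Step 3: conclusion.* Let $y=Y_0$. By (3.13), (3.16), and the nonexpansiveness of $\sigma$, we have $\|\sigma^ny-Y_n\|\le\varepsilon/2$ for all $n$. Since $\|Y_m-Y_n\|=1$ for $m\ne n$, (3.12) follows. □

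Finite sections of this example give a counterexample in the setting of [3].

**Theorem 3.6.** *There are a reflexive, strictly convex Banach space $E$ with a weakly sequentially continuous normalized duality mapping, and a nonexpansive semigroup $\mathcal S$ on $E$ with $0\in\operatorname{Fix}(\mathcal S)$, such that*

$$\sup_{\|x\|\le2}\|\sigma_1^{n+1}x-\sigma_1^nx\|\ge\frac12\qquad\text{for all }n\ge1.\tag{3.18}$$

*Proof.* Use Theorem 3.5 with $\varepsilon=1/4$, and fix $n$. Choose $d$ so that one of the first $d$ coordinates of $\sigma_1^{n+1}y-\sigma_1^ny$ has modulus at least $3/4$.

The first $d$ equations form a closed system. For $\Lambda$ at least as large as all their rates, this system can be written as $z'=\Lambda(Pz-z)$, where $P$ preserves the coordinate $a$ and otherwise

$$(Pz)_i=\left(1-\frac{\lambda_i}\Lambda\right)z_i+\frac{\lambda_i}\Lambda R_i(z).$$

The mapping $P:[0,1]^d\to[0,1]^d$ is nonexpansive for the supremum norm, and $P0=0$. Extend it to $\mathbb R^d$ by first truncating each coordinate to $[0,1]$.

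For $2\le r<\infty$, the mapping $P_r=d^{-1/r}P$ satisfies

$$\|P_rz-P_r\bar z\|_r\le\|Pz-P\bar z\|_\infty\le\|z-\bar z\|_r.$$

By variation of constants and Gronwall's inequality, the equation $z'=\Lambda(P_rz-z)$ defines a nonexpansive semigroup on $\ell_r^d$ which fixes $0$.

As $r\to\infty$, $P_r\to P$ uniformly. The flows therefore converge uniformly on $[0,1]\times\mathbb R^d$, and each fixed power of their means converges uniformly too. For large $r$ we obtain a space $E_n=\ell_r^d$, a semigroup $T_n$ on it, and a point $y^{(n)}$, the truncation of $y$, such that

$$\|y^{(n)}\|_r\le2,\qquad\|\sigma_1^{n+1}y^{(n)}-\sigma_1^ny^{(n)}\|_r\ge\frac12,$$

where the mean is that of $T_n$.

Let $E=(\bigoplus_nE_n)_{\ell_2}$ and $T(s)(x_n)_n=(T_n(s)x_n)_n$. Each $T(s)$ is nonexpansive. Since $\|T_n(s)x_n\|\le\|x_n\|$, the orbits are continuous by dominated convergence. The points $y^{(n)}$ give (3.18).

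The space $E$ is reflexive and strictly convex, and its duality mapping is $j((x_n)_n)=(j_nx_n)_n$, where $j_n$ is the continuous duality mapping of $E_n$. For bounded sequences in $E$ or $E^*$, weak convergence is equivalent to convergence in each finite-dimensional summand. Hence $j$ is weakly sequentially continuous. □

*Remark 3.7.* The space in Theorem 3.6 is reflexive and satisfies Opial's condition, so it has normal structure [13]. Thus uniform normal structure cannot be weakened to normal structure in Theorem 3.2. We do not claim that it is necessary in each individual space, and we do not know whether the failure along a single orbit in Theorem 3.5 can occur in a reflexive space.
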